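\documentclass[aps,pre,onecolumn,notitlepage,amssymb]{revtex4-1}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\zeff}{z_{\mathrm{eff}}}

\begin{document}

\title{Minimal power for the high-frequency entrainment of oscillators with a cubic or exponential nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider limit cycle oscillators driven by a periodic force whose spectrum lies in a high-frequency band $[\omega,b\omega]$. The known optimal amplitude-modulated waveforms need a power of order $\omega^2$ to lock a given interval of natural frequencies. We determine how far this power can be reduced by waveforms of arbitrary shape and amplitude, for a small fixed interval of 1:1 locking and $\omega\to\infty$. For a cubic nonlinearity of the FitzHugh-Nagumo type, the minimal power is of order $\omega^{2-1/(2k+1)}$ when $1+1/k<b<1+1/(k-1)$. The exponent is thus a staircase $5/3, 9/5, 13/7,\ldots$ as a function of the bandwidth. For these oscillators we also find the order of the maximal interval under an amplitude bound; an unbounded gain requires amplitudes much larger than $\omega$. For exponential gating rates of the Morris-Lecar type and $b=\infty$, the minimal power is asymptotic to an explicit constant times $\omega\ln^2\omega$. No smooth oscillator allows a power of order $\omega$.
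\end{abstract}

\maketitle

\section{\label{sec_intro}Introduction}

A self-sustained oscillator adopts the rhythm of a periodic signal when its natural frequency lies within a locking interval~\cite{kuramoto}. In electrical stimulation of neurons one wants this interval to be wide and the delivered power to be low. Often the current must also be confined to frequencies far above the firing rate.

For weak forces the best waveforms are known in many settings, including the widest locking interval at a given power~\cite{harada} and the cheapest entrainment of an ensemble~\cite{zlotnik}. A weak force acts through the Fourier components of the phase response curve (PRC), and these are negligible at high frequencies. The phase reduction of Ref.~\cite{kurebayashi} admits strong forces, provided that their strong part is slow.

Pyragas and Novi\v{c}enko~\cite{pyragas} derived a phase equation for a carrier of high frequency $\omega$ multiplied by an envelope of frequency $\Omega$. It involves an effective PRC $\zeff$. Novi\v{c}enko and Ratas~\cite{novicenko} maximized the locking interval of this equation for a power $P$ and a maximal amplitude $I_0$, and obtained a bang-bang envelope. Their optimum never exceeds
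\begin{equation}
W_0=\frac{\Omega P}{2\omega^2}\osc \zeff ,\qquad \osc=\max-\min ,
\label{W0}
\end{equation}
and approaches this value as $P/I_0^2\to0$. A fixed interval therefore costs a power of order $\omega^2$. The phase equation assumes that $I_0/\omega$ is small and that the envelope is slow. Later averaging studies of the FitzHugh-Nagumo (FHN) neuron likewise keep $I_0/\omega$ fixed and the envelope slow~\cite{cerpa,paduro}. However, the optimization works against both assumptions, since it selects the largest allowed amplitude and correspondingly short impulses.

This leads us to pose the problem of Ref.~\cite{novicenko} for the unreduced equations and for all forces of period $2\pi/\Omega$ with spectrum in $[\omega,b\omega]$. Let $P_*$ be the minimal power that gives 1:1 locking on a small fixed interval when the amplitude is unrestricted. For oscillators with a cubic term of the FHN type and nonconstant PRCs we prove that, as $\omega\to\infty$,
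\begin{equation}
P_*\asymp\omega^{2-1/(2k+1)}\quad\text{for}\quad 1+\frac1k<b<1+\frac1{k-1},\qquad k=1,2,\ldots
\label{stair}
\end{equation}
Here $\asymp$ means equality up to constant factors. A band wider than one octave thus improves on Eq.~\eqref{W0} by a factor of order $\omega^{1/3}$, and no waveform does better. The exponent $2$ returns only in the limit $b\to1$. For gating rates that grow like $e^{v/V}$ with the voltage $v$, as in the Morris-Lecar neuron, and for $b=\infty$, we obtain $P_*\sim\frac12\Omega V^2\omega\ln^2\omega$. This is close to the limit for any oscillator, because $P_*/\omega\to\infty$ always holds. All these gains need $I_0/\omega\to\infty$, so they do not contradict Ref.~\cite{novicenko} in its own regime.

Several ingredients are classical: the rectification of a multi-tone signal by a nonlinearity~\cite{marchesoni}, the use of strong short inputs to control systems of odd degree~\cite{jurdjevic}, and the successive removal of nonresonant terms~\cite{sanders}. The leading constant is identified by a concentration argument in the manner of Lions~\cite{lions}. Krasnok~\cite{krasnok} has recently reduced a different fixed-energy pulse problem, for a linear optical resonator, to a sharp functional inequality. To our knowledge, the scaling laws above have not been obtained before.

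In Sec.~\ref{sec_phase} we prove a phase reduction that tolerates large brief excursions. The bounds and the waveforms that attain them are derived in Sec.~\ref{sec_opt}. Their hypotheses are checked for neuron models in Sec.~\ref{sec_models}, and Sec.~\ref{sec_concl} contains the conclusions.

\section{\label{sec_phase}Phase reduction of limit cycle oscillators under short strong bursts}

We study the family of systems
\begin{equation}
\dot{\mathbf x}=\mathbf f_\nu(\mathbf x)+\mathbf u_1I(t),\qquad \mathbf u_1=(1,0,\ldots,0)^T,
\label{main}
\end{equation}
where $\mathbf f_\nu(\mathbf x)$ is smooth in $(\mathbf x,\nu)$ for all $\mathbf x\in\mathbb R^n$ and $|\nu|\le\nu_0$. Each free system has an exponentially stable limit cycle, which depends smoothly on $\nu$ and has the frequency $\Omega+\nu$. The force is square integrable and has the period $T=2\pi/\Omega$. For $\nu=0$ we denote the cycle by $\bm\xi(t)$ and the infinitesimal PRC by $\mathbf z(t)$, with $\mathbf z\cdot\dot{\bm\xi}=1$. Its first component is $z_1$, and $\zeff=\mathbf z\cdot\partial_1^2\mathbf f_0(\bm\xi)$, where $\partial_1=\partial/\partial x_1$. The norms of $T$-periodic functions are Lebesgue norms on $[0,T]$. The letter $C$ stands for constants that are independent of $\omega$ and of the force.

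A burst may carry the state far from the cycle for a short time, so we measure closeness in the mean square. A solution \emph{follows the cycle} if there are real numbers $\chi_0,\chi_1,\ldots$ such that
\begin{equation}
\|\mathbf x(jT+\cdot)-\bm\xi(\chi_j+\cdot)\|_2\le d,\qquad |\chi_{j+1}-\chi_j|\le T/4 .
\label{follow}
\end{equation}
We fix a sufficiently small $d$ and then a sufficiently small $\nu_0$. The first condition determines $\chi_j$ modulo $T$ to within $T/8$. Hence the boundedness of the sequence depends only on the solution. The oscillator $\nu$ is \emph{entrained} if some solution follows the cycle with bounded $\chi_j$. The width $\Delta\Omega$ of the locking interval is the diameter of the set of entrained $\nu$, taken as zero if this set is empty.

Let $r(t)$ be an absolutely continuous $T$-periodic function of zero mean, and let $R$ be its antiderivative of zero mean. We write the equation for $\mathbf y=\mathbf x-r\mathbf u_1$ as
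\begin{equation}
\dot{\mathbf y}=\mathbf f_\nu(\mathbf y)+r(t)\,\partial_1\mathbf f_\nu(\mathbf y)+\mathbf g_\nu(t,\mathbf y).
\label{yeq}
\end{equation}
Suppose that $\mathbf g$ and its first derivatives with respect to $(\mathbf y,\nu)$ are bounded by a $T$-periodic function $m(t)$ in a fixed bounded neighborhood $\mathcal U$ of the cycles. Define
\begin{equation}
\mu=\|m\|_1,\qquad \eta=\mu+\|r\|_2,\qquad \mathcal E=\mu\eta+\|R\|_2,
\end{equation}
\begin{equation}
H(\chi)=\frac\Omega T\int_0^T\mathbf z(t+\chi)\cdot\mathbf g_0\big(t,\bm\xi(t+\chi)\big)\,\dd t .
\label{Hdef}
\end{equation}
No bound on the peak values of $r$ or $m$ is required.

\begin{lemma}\label{lem_phase}
There are $\eta_0,C>0$ such that the following holds for $\eta\le\eta_0$. Every oscillator with $-\max H+C\mathcal E<\nu<-\min H-C\mathcal E$ is entrained, and all its solutions that follow the cycle have bounded $\chi_j$. No oscillator outside $[-\max H-C\mathcal E,-\min H+C\mathcal E]$ is entrained. In particular,
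\begin{equation}
\Delta\Omega=\osc H+O(\mathcal E).
\label{width}
\end{equation}
\end{lemma}

\begin{proof}
Near an exponentially stable cycle there is a smooth asymptotic phase $\Theta_\nu$~\cite{guckenheimer,kuramoto}. It satisfies $\nabla\Theta_\nu\cdot\mathbf f_\nu=\Omega+\nu$, $\Theta_0(\bm\xi(t))=\Omega t$, and $\nabla\Theta_0(\bm\xi)=\Omega\mathbf z$. Floquet theory provides a Lipschitz function $L_\nu$ that is comparable to the distance from the cycle and decays at a rate $\lambda>0$ under the free flow. Along Eq.~\eqref{yeq},
\[
\dot L_\nu\le-\lambda L_\nu+C(|r|+m).
\]
If $\mathbf x$ follows the cycle, then $L_\nu(\mathbf y)\le C(d+\eta+\nu_0)$ at some time. From then on $\mathbf y$ stays in $\mathcal U$, and eventually $L_\nu(\mathbf y)=O(\eta)$. If $\mathbf y$ starts on the cycle, this bound holds at all times.

Put $Y=\nabla\Theta_\nu\cdot\partial_1\mathbf f_\nu$ and $\theta=\Theta_\nu(\mathbf y)-R\,Y(\mathbf y)$, lifted continuously to the real line. Then
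\[
\dot\theta=\Omega+\nu+\nabla\Theta_\nu\cdot\mathbf g_\nu-R\,\nabla Y\cdot\dot{\mathbf y}.
\]
Since $\|R\|_\infty\le\|r\|_1\le C\eta$, the integral of the modulus of the last term over a period is at most $C(\|R\|_1+\|R\|_2\|r\|_2+\|R\|_\infty\mu)\le C\mathcal E$. Set $\chi_j=\theta(jT)/\Omega-jT$. Once $L_\nu=O(\eta)$, we have $\mathbf y(jT+t)=\bm\xi(\chi_j+t)+O(\eta+|\nu|)$ for $0\le t\le T$. Therefore these $\chi_j$ satisfy Eq.~\eqref{follow}, and
\begin{equation}
\frac\Omega T(\chi_{j+1}-\chi_j)=\nu+H(\chi_j)+O(\mathcal E+\mu|\nu|).
\label{map}
\end{equation}
In particular, solutions that follow the cycle exist.

Both $H$ and $H'$ are $O(\mu)$. If $|\nu|$ exceeds a large multiple of $\mu+\mathcal E$, then $\chi_j$ drifts without bound. Otherwise the error in Eq.~\eqref{map} is $O(\mathcal E)$, and the drift persists outside the outer interval of the lemma. Also, each step has a length $O(\mu+\mathcal E)$, over which $H$ varies by $O(\mathcal E)$. For $\nu$ in the inner interval the sequence therefore cannot cross a maximum of $H$ downward or a minimum of $H$ upward, so it is bounded.
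\end{proof}

\section{\label{sec_opt}Maximal locking interval and minimal power}

Let $\omega=N\Omega$ with an integer $N$, and let $1<b\le\infty$. A real force is \emph{admissible} if the moduli of all frequencies in its Fourier series lie in $[\omega,b\omega]$ and
\begin{equation}
T^{-1}\|I\|_2^2\le P,\qquad \|I\|_\infty\le I_0 .
\end{equation}
We allow $I_0=\infty$, and we lose nothing by assuming $P\le I_0^2$. The supremum of $\Delta\Omega$ over admissible forces is denoted by $W$. It is nondecreasing in $P$. The minimal power $P_*(\delta)$ is the infimum of those $P$ for which $W\ge\delta$ when $I_0=\infty$. Two combinations of the parameters will recur:
\begin{equation}
p=\frac P{\omega^2},\qquad a=\min\left(\frac{I_0}\omega,\sqrt{\frac P\omega}\right).
\end{equation}

If a periodic function $F$ has no frequencies in $(-\lambda,\lambda)$, then its antiderivative $\partial^{-1}F$ of zero mean obeys
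\begin{equation}
\|\partial^{-1}F\|_2\le\frac1\lambda\|F\|_2,\qquad \|\partial^{-1}F\|_\infty\le\frac\pi{2\lambda}\|F\|_\infty .
\label{bohr}
\end{equation}
The first bound follows from the Parseval identity, and the second is Bohr's inequality~\cite{bohr}. For the injected charge $q=\partial^{-1}I$, the Cauchy-Schwarz inequality gives in addition
\begin{equation}
\|q\|_\infty^2\le\frac{2P}{\Omega^2}\sum_{l\ge N}l^{-2}=\frac{2P}{\Omega\omega}\big[1+O(N^{-1})\big].
\label{peak}
\end{equation}
Thus every admissible force has
\begin{equation}
\|q\|_2^2\le Tp,\qquad \|q\|_\infty\le Ca,\qquad \|\partial^{-1}q\|_2\le CpP^{-1/2}.
\label{qbounds}
\end{equation}

The simplest choice in Eq.~\eqref{yeq} is $r=q$, for which
\begin{equation}
\mathbf g_\nu=\mathbf f_\nu(\mathbf y+q\mathbf u_1)-\mathbf f_\nu(\mathbf y)-q\,\partial_1\mathbf f_\nu(\mathbf y)=\int_0^q(q-s)\,\partial_1^2\mathbf f_\nu(\mathbf y+s\mathbf u_1)\,\dd s .
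\label{taylor}
\end{equation}
If $a$ is bounded, we can take $m=Cq^2$. Then $\mu=O(p)$, and $\mathcal E=o(p)$ when $P\to\infty$ and $p\to0$. If also $a\to0$, then $H=H_q+o(p)$, where
\begin{equation}
H_q(\chi)=\frac\Omega{2T}\int_0^T\zeff(t+\chi)\,q^2(t)\,\dd t,\qquad \osc H_q\le W_0 .
\label{Hq}
\end{equation}
Note that $a$ is bounded whenever $P=O(\omega)$. Lemma~\ref{lem_phase} now gives a first limitation.

\begin{theorem}\label{th_general}
For any family \eqref{main}, let $P\to\infty$ and $p\to0$. If $a$ stays bounded, then $W=O(p)$. If $a\to0$, then $W\le W_0+o(p)$. In particular, $P_*(\delta)/\omega\to\infty$ for every fixed $\delta>0$.
\end{theorem}

An unbounded gain over Eq.~\eqref{W0} can therefore come only from large charges. It depends on the growth of the vector field in the direction $\mathbf u_1$, which the PRCs do not record. We now solve the problem for two types of growth.

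\subsection{\label{sub_cubic}The case of a cubic nonlinearity}

We call the family \emph{cubic} if
\begin{equation}
\partial_1^3\mathbf f_\nu(\mathbf x)=-6c\,\mathbf u_1
\label{cubic}
\end{equation}
with a constant $c\ne0$, and if neither $z_1$ nor $\zeff$ is constant. We exclude the band ratios $b=2,\frac32,\frac43,\ldots$, and let $k$ be the least positive integer with $b>1+1/k$.

The integer $k$ marks the first resonance. Among $2j+1$ frequencies with moduli in $[1,b]$, at least $j+1$ have the same sign. Hence
\begin{equation}
|\zeta_1+\dots+\zeta_{2j+1}|\ge j+1-jb>0\qquad\text{for }1\le j<k .
\label{gap}
\end{equation}
In contrast, $k+1$ frequencies in $(1,b)$ can be balanced by $k$ frequencies in $(-b,-1)$.

The strength of this resonance is measured on the real line. For a real $U\in L^2(\mathbb R)$ with spectrum in $1\le|\zeta|\le b$, define $\rho_0,\ldots,\rho_{k-1}\in L^2(\mathbb R)$ and $G_1,\ldots,G_k$ by
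\begin{equation}
\rho_0'=U,\qquad G_j=\sum_{j_1+j_2+j_3=j-1}\rho_{j_1}\rho_{j_2}\rho_{j_3},\qquad \rho_j'=G_j\quad(1\le j<k).
\label{rho}
\end{equation}
By Eq.~\eqref{gap} and induction, each $\rho_j$ exists, is unique, and depends continuously on $U$ in the Sobolev space $H^1(\mathbb R)$. So the functional and the constant
\begin{equation}
\Lambda(U)=\int_{-\infty}^\infty G_k(s)\,\dd s,\qquad S(b)=\sup_{\|U\|_{L^2}=1}|\Lambda(U)|
\label{Sdef}
\end{equation}
are respectively continuous and finite. The functional is homogeneous of degree $2k+1$. For example, $\Lambda=\int\rho_0^3$ for $k=1$, and $\Lambda=3\int\rho_0^2\rho_1$ for $k=2$.

\begin{theorem}\label{th_cubic}
Let the family be cubic, and let $b$ and $k$ be as above. Put
\[
X=a^{2k-1}\omega^{1-k},\qquad \Gamma=p\,(1+X).
\]
There are positive constants $C$, $P_0$, and $\Gamma_0$, depending on the family and on $b$, such that
\begin{equation}
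C^{-1}\Gamma\le W\le C\,\Gamma\qquad\text{whenever } P_0\le P\le I_0^2\text{ and }\Gamma\le\Gamma_0 .
\label{twosided}
\end{equation}
Moreover, $S(b)>0$, and in the limit $P\to\infty$, $\Gamma\to0$,
\begin{subequations}
\begin{align}
W&\sim W_0&&\text{if }X\to0\text{ and }P/I_0^2\to0,\label{lim_a}\\
W&\sim\frac\Omega T\,|c|^kS(b)\,\frac{(TP)^{k+1/2}}{\omega^{2k+1/2}}\,\osc z_1&&\text{if }X\to\infty\text{ and }I_0=\infty .\label{lim_b}
\end{align}
\end{subequations}
For every sufficiently small fixed $\delta>0$ and all sufficiently large $\omega$,
\begin{equation}
P_*(\delta)\asymp\delta^{2/(2k+1)}\,\omega^{2-1/(2k+1)} .
\label{Pstar}
\end{equation}
\end{theorem}

The factor $1+X$ is thus the order of the largest possible gain over Eq.~\eqref{W0}. The proof occupies the next four parts. Throughout, $\omega$ is large, because $\omega^2\ge P_0/\Gamma_0$.

\subsubsection{Upper bound}

Given an admissible force, we remove the nonresonant part of the cubic response. Set $r_0=q$ and
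\begin{equation}
F_j=-c\sum_{j_1+j_2+j_3=j-1}r_{j_1}r_{j_2}r_{j_3}\quad(1\le j\le k),\qquad r_j=\partial^{-1}F_j\quad(1\le j<k).
\label{rj}
\end{equation}
Each frequency of $F_j$ is a sum of $2j+1$ frequencies of $I$. By Eq.~\eqref{gap}, $F_j$ has a spectral gap of order $\omega$ for $j<k$. Put $\sigma=a^2/\omega$, so that $\sigma\le p$ and $X=a\sigma^{k-1}$. Equations~\eqref{bohr} and \eqref{qbounds} give, by induction,
\begin{equation}
\|r_j\|_\infty\le Ca\,\sigma^j,\qquad \|r_j\|_2\le Cp^{1/2}\sigma^j .
\label{rbounds}
\end{equation}

Take $r=r_0+\dots+r_{k-1}$. By Eq.~\eqref{cubic}, the Taylor series of $\mathbf f_\nu(\mathbf y+r\mathbf u_1)$ ends with $-cr^3\mathbf u_1$. The terms of $-cr^3$ with $j_1+j_2+j_3\le k-2$ cancel against $I-\dot r=-F_1-\dots-F_{k-1}$. Thus Eq.~\eqref{yeq} holds exactly with
\[
\mathbf g_\nu=\tfrac12r^2\,\partial_1^2\mathbf f_\nu(\mathbf y)+(F_k+E)\,\mathbf u_1,
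\]
where $E$ collects the terms of $-cr^3$ with $j_1+j_2+j_3\ge k$. In each triple product we estimate two factors in $L^2$ and one in $L^\infty$. This gives
\begin{equation}
\|F_k\|_1\le CpX,\qquad \|E\|_1\le CpX\sigma .
\label{Fbounds}
\end{equation}
Similarly, $\|r^2-q^2\|_1\le Cp\sigma$. Hence $\mu\le C\Gamma$, $\eta\le C\Gamma^{1/2}$, and $\|R\|_2\le CpP^{-1/2}$. Lemma~\ref{lem_phase} yields, uniformly over admissible forces,
\begin{equation}
\Delta\Omega=\osc(H_q+H_F)+O\big(\Gamma^{3/2}+\Gamma P^{-1/2}\big),\qquad
H_F(\chi)=\frac\Omega T\int_0^Tz_1(t+\chi)F_k(t)\,\dd t .
\label{reduced}
\end{equation}
Since $H_q=O(p)$ and $H_F=O(pX)$, the upper bound in Eq.~\eqref{twosided} follows. So does the upper bound in Eq.~\eqref{lim_a}, by Eq.~\eqref{Hq}.

\subsubsection{Nonvanishing of the first resonance}

The function $G_k$ is a sum of many terms, and we must rule out their cancellation.

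\begin{lemma}\label{lem_res}
The constant $S(b)$ is positive.
\end{lemma}

\begin{proof}
For a finite index set $J$ of odd size put $\zeta_J=\sum_{l\in J}\zeta_l$. Define rational functions by $B_J=1$ for $|J|=1$ and
\[
K_J=\sum B_{J_1}B_{J_2}B_{J_3},\qquad B_J=\frac{K_J}{i\zeta_J}\qquad\text{for }|J|\ge3 .
\]
The sum runs over ordered partitions of $J$ into three sets of odd size. Write $K_j$ for $K_{\{1,\ldots,2j+1\}}$. Let $\rho_0(s)=\int\hat\rho(\zeta)e^{i\zeta s}\dd\zeta$, where $\hat\rho$ is smooth and compactly supported in $1<|\zeta|<b$. Induction in Eq.~\eqref{rho} shows that $G_j$ has the symmetric Fourier symbol $K_j/(2j+1)!$. Therefore
\begin{equation}
\Lambda=\frac{2\pi}{(2k+1)!}\int_{\Pi}K_k\prod_{l=1}^{2k+1}\hat\rho(\zeta_l)\,\dd\zeta_1\cdots\dd\zeta_{2k},\qquad \Pi=\{\zeta_1+\dots+\zeta_{2k+1}=0\}.
\label{symbol}
\end{equation}

We claim that, for every $k\ge1$, the rational function $K_k$ is not identically zero on $\Pi$. We have $K_1=6$. For $k\ge2$ take $J=\{3,\ldots,2k+1\}$. The denominator $\zeta_J$ occurs only in the partitions into $\{1\}$, $\{2\}$, and $J$, which together contribute $6K_J/(i\zeta_J)$. Every other denominator is $\zeta_{J'}$ for a proper odd subset $J'\ne J$. None of these vanishes identically on $\Pi\cap\{\zeta_J=0\}$, because that would require $J'=\{1,2\}$, which has even size. Hence the restriction of $i\zeta_JK_k$ to this subspace equals $6K_J$. It is nonzero by the induction hypothesis, and the claim follows.

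The points of $\Pi$ with $k+1$ coordinates in $(1,b)$ and $k$ coordinates in $(-b,-1)$ form a nonempty open subset of $\Pi$. Choose in it a point $\zeta^*$ at which $K_k\ne0$, and at which the only integer relations $\sum n_l\zeta_l^*=0$ have all $n_l$ equal. These conditions exclude only a null set. Suppose that $2k+1$ numbers from $\{\pm\zeta_l^*\}$, with repetitions allowed, add up to zero. The resulting relation has $\sum n_l$ odd and $\sum|n_l|\le2k+1$. So all $n_l$ equal $1$ or all equal $-1$, and the numbers are a permutation of $\zeta^*$ or of $-\zeta^*$.

Now let $\hat\rho$ be an even sum of narrow nonnegative bumps centered at the points $\pm\zeta_l^*$. Only the neighborhoods of the above permutations contribute to Eq.~\eqref{symbol}, and $K_k$ is nearly constant on each of them. Thus $\Lambda=Z+\bar Z$ with $Z\ne0$. Multiplying the bumps at $\pm\zeta_1^*$ by $e^{\pm i\phi}$ keeps $\rho_0$ real and replaces $Z$ by $e^{i\phi}Z$. A suitable $\phi$ gives $\Lambda\ne0$.
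\end{proof}

\subsubsection{Waveforms that attain the bound}

For large $X$ we use a train of bursts. Fix $U$ of unit norm with $\Lambda(U)\ne0$, whose Fourier transform is smooth and compactly supported in $1<|\zeta|<b$. Let $\{s_l\}$ consist of the points $0,D,\ldots,(M-1)D$ and their shifts by multiples of $\omega T$, where $D\ge1$ and $MD\le\omega T$. Put
\begin{equation}
I(t)=\alpha\omega\sum_lU(\omega t-s_l).
\label{train}
\end{equation}
This force has the period $T$ and the required spectrum. It satisfies $\|I\|_\infty\le C\alpha\omega$ and $\|I\|_2^2\le CM\alpha^2\omega$.

We expand $F_k$ multilinearly in the bursts, using the variable $s=\omega t$. Each antiderivative in Eq.~\eqref{rj} acts on functions with spectrum in a fixed compact set that avoids zero. It is therefore a convolution with a fixed Schwartz kernel. Using $(1+|s-s'|)^{-2}\le(1+|s'|)^2(1+|s|)^{-2}$, we see by induction that the term built from the bursts $l_1,\ldots,l_{2k+1}$ is bounded by
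\[
C\alpha^{2k+1}\omega^{1-k}\prod_{j=1}^{2k+1}(1+|s-s_{l_j}|)^{-2}.
\]
The sum of $(1+|s-s_l|)^{-2}$ over $l$ is bounded. The integral of the product of two such factors with $l\ne l'$ is $O(|s_l-s_{l'}|^{-2})$. Hence all terms that involve different bursts contribute $O(\alpha^{2k+1}\omega^{-k}MD^{-2})$ to $\|F_k\|_1$. The remaining terms are $(-c)^k\alpha^{2k+1}\omega^{1-k}G_k(\omega t-s_l)$, where $G_k$ is a Schwartz function. Since $z_1$ is Lipschitz,
\begin{equation}
H_F(\chi)=\frac\Omega T(-c)^kM\alpha^{2k+1}\omega^{-k}\left[\Lambda(U)z_1(\chi)+O\left(\frac1{D^2}+\frac{1+(M-1)D}\omega\right)\right].
\label{Htrain}
\end{equation}

The definition of $a$ and the condition $P\le I_0^2$ give $1\le P/(\omega a^2)\le\omega$. Choose
\[
\alpha=\kappa a,\qquad M=\lceil\kappa P/(\omega a^2)\rceil ,
\]
where first $D$ is fixed large and then $\kappa>0$ is fixed small. The force is admissible. The error in Eq.~\eqref{Htrain} is small, because $M-1\le\kappa\omega$. Also, $M\alpha^{2k+1}\omega^{-k}\ge\kappa^{2k+2}pX$. Thus $\osc H_F\ge pX/C$. There is a constant $X_0$ such that this dominates $H_q=O(p)$ for $X\ge X_0$. Equation~\eqref{reduced} then gives the lower bound in Eq.~\eqref{twosided}, provided that $\Gamma_0$ is small and $P_0$ is large.

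For $X\le X_0$ we use a smoothed version of the single impulse of Ref.~\cite{novicenko},
\[
I(t)=I_1\psi(\Omega t)\cos[(N+l)\Omega t],\qquad I_1=\min\Big(I_0,\sqrt{2P/\langle\psi^2\rangle}\Big).
\]
Here $\psi$ is the Fej\'er kernel of a fixed degree $l$, scaled to have the maximum $1$, and the angle brackets denote the mean over a period. The force is admissible for large $N$. Its power $P_1=I_1^2\langle\psi^2\rangle/2$ is comparable to $P$, and equals $P$ if $P/I_0^2$ is small. We have $q=(I_1/\omega)\{\psi\sin[(N+l)\Omega t]+O(\omega^{-1})\}$. Therefore Eq.~\eqref{rbounds} holds with $p^{1/2}$ in place of $a$, which gives $H_F=O(p^{3/2})$. Furthermore,
\[
H_q(\chi)=\frac{\Omega P_1}{2\omega^2}\left[\frac{\langle\zeff(t+\chi)\psi^2(\Omega t)\rangle}{\langle\psi^2\rangle}+O(\omega^{-1})\right].
\]
The quotient tends uniformly to $\zeff(\chi)$ as $l\to\infty$. One sufficiently large $l$ completes the proof of Eq.~\eqref{twosided}. Arbitrarily large $l$ complete the proof of Eq.~\eqref{lim_a}.

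For $I_0=\infty$ we have $\Gamma=P\omega^{-2}+P^{k+1/2}\omega^{-2k-1/2}$. By Eq.~\eqref{twosided} and monotonicity, $P_*(\delta)$ lies between the powers at which $\Gamma=\delta/(2C)$ and $\Gamma=C\delta$, provided that $C\delta\le\Gamma_0$. For large $\omega$ the second term of $\Gamma$ dominates at both powers. This proves Eq.~\eqref{Pstar}.

\subsubsection{The leading constant}

It remains to prove Eq.~\eqref{lim_b}. In that limit Eq.~\eqref{reduced} reads $\Delta\Omega=\osc H_F+o(pX)$. For the lower bound take one burst per period in Eq.~\eqref{train}, that is, $M=1$ and $D=\omega T$. The power $P$ corresponds to $\alpha\sim(TP/\omega)^{1/2}$. The functions $U$ allowed there are dense in the unit sphere of Eq.~\eqref{Sdef}, so Eq.~\eqref{Htrain} gives the claimed constant.

For the upper bound write an arbitrary admissible force as $I=\alpha\omega U_\omega(\omega t)$ with $\alpha=(TP/\omega)^{1/2}$. Then $U_\omega$ has norm at most $1$ in $L^2(0,\omega T)$. Define periodic $\rho_j$ and $G_k$ from $U_\omega$ by Eq.~\eqref{rho}, using antiderivatives of zero mean. Let $\chi^\pm$ be the points where $H_F$ is extremal, and put $w_\omega(s)=z_1(s/\omega+\chi^+)-z_1(s/\omega+\chi^-)$. We have to show that
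\begin{equation}
\limsup_{\omega\to\infty}\left|\int_0^{\omega T}w_\omega G_k\,\dd s\right|\le S(b)\osc z_1 .
\label{goal}
\end{equation}
We pass to a sequence along which the upper limit is attained.

The functions $\rho_j$ are uniformly bounded in $H^1(0,\omega T)$. Fix $\kappa>0$. By the Sobolev inequality on unit intervals, the set where $\sum_j|\rho_j|>\kappa$ is covered by a bounded number of unit intervals per period. Outside this set the integral of $|G_k|$ is at most $C\kappa$. Along a subsequence, these intervals stay within a bounded distance of finitely many points $s^l_\omega$, whose mutual distances modulo $\omega T$ tend to infinity.

Along a further subsequence, $U_\omega(s_\omega^l+\cdot)$ converges to some $U^l$ weakly on bounded intervals and as a tempered distribution. The limits have spectrum in $1\le|\zeta|\le b$, and $\sum_l\|U^l\|_{L^2}^2\le1$. The shifted $\rho_j$ are bounded and equicontinuous, so we may assume that they converge locally uniformly. Their limits lie in $L^2(\mathbb R)$ and solve Eq.~\eqref{rho}. They are therefore the functions associated with $U^l$.

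Finally, $|w_\omega|\le\osc z_1$, and $w_\omega$ varies by $o(1)$ on bounded intervals. We integrate over windows of a fixed large length around the points $s^l_\omega$, let $\omega\to\infty$, and then let the length grow. The left-hand side of Eq.~\eqref{goal} is thereby at most
\[
\osc z_1\sum_l|\Lambda(U^l)|+C\kappa\le S(b)\osc z_1\sum_l\|U^l\|_{L^2}^{2k+1}+C\kappa\le S(b)\osc z_1+C\kappa .
\]
Since $\kappa$ is arbitrary, Theorem~\ref{th_cubic} is proved.

\subsection{\label{sub_exp}The case of an exponential nonlinearity}

We call the family \emph{exponential} with the voltage scale $V>0$ if two conditions hold. First, $\partial_1^2\mathbf f_\nu(\mathbf y+s\mathbf u_1)$ and its first derivatives with respect to $(\mathbf y,\nu)$ are bounded by $Ce^{|s|/V}$ for $\mathbf y\in\mathcal U$ and all real $s$. Second, the limit
\begin{equation}
\mathbf h(t)=\lim_{s\to+\infty}e^{-s/V}\mathbf f_0\big(\bm\xi(t)+s\mathbf u_1\big)
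\label{hdef}
\end{equation}
exists uniformly in $t$, and $\mathbf z\cdot\mathbf h$ is not constant. For such families entrainment has a sharp power threshold.

\begin{theorem}\label{th_exp}
Let the family be exponential, and let $b=I_0=\infty$. Put $P=\gamma^2P_c$ with a fixed $\gamma>0$ and
\begin{equation}
P_c=\tfrac12\,\Omega V^2\,\omega\ln^2\omega .
\end{equation}
If $\gamma<1$, then $W=\omega^{\gamma-1+o(1)}$ as $\omega\to\infty$. If $\gamma>1$, then $\liminf W\ge\delta_1$, where $\delta_1>0$ does not depend on $\gamma$. Hence $P_*(\delta)\sim P_c$ for every $\delta\in(0,\delta_1)$. The lower bounds are attained by a sawtooth with its low harmonics removed,
\begin{equation}
I(t)\propto-\sum_{l\ge N}\frac{\sin l\Omega t}l .
\label{saw}
\end{equation}
\end{theorem}

\begin{proof}
We use $r=q$. By Eq.~\eqref{taylor} we can take $m=C\min(q^2,1)\,e^{|q|/V}$. Equations~\eqref{peak} and \eqref{qbounds} give
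\[
\|q\|_\infty\le[\gamma+o(1)]V\ln\omega,\qquad \|q\|_2^2\le\omega^{-1+o(1)},\qquad \|R\|_2\le\omega^{-3/2+o(1)} .
\]
Thus $\mu\le\omega^{\gamma-1+o(1)}$, and Lemma~\ref{lem_phase} gives the upper bound for $\gamma<1$.

For the lower bounds take the charge that makes Eq.~\eqref{peak} an equality,
\[
q=\beta V\ln\omega\;Q_N(t),\qquad Q_N(t)=\frac{\sum_{l\ge N}l^{-2}\cos l\Omega t}{\sum_{l\ge N}l^{-2}} .
\]
Its derivative has the form \eqref{saw}. Its power is at most $\beta^2P_c$, because $\sum_{l\ge N}l^{-2}\ge1/N$. The estimates below are uniform for $\beta$ in compact subsets of $(0,\gamma]$.

The functions $Q_N(s/\omega)$ converge locally uniformly to $\int_1^\infty\zeta^{-2}\cos(s\zeta)\,\dd\zeta$. This limit is continuous, equals $1$ at $s=0$, and has modulus below $1$ elsewhere. Summation by parts gives $|Q_N(t)|\le\pi/(\omega|t|)$ for $|t|\le T/2$. Consequently there are $s_0>0$ and $\kappa<1$ such that, for large $N$, we have $Q_N\ge1/2$ on the core $|t|\le s_0/\omega$ and $|Q_N|\le\kappa$ on the rest of the period. The same convergence shows that
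\[
\mathcal J=\int_{|t|\le s_0/\omega}e^{q/V}\,\dd t=\omega^{\beta-1+o(1)} .
\]

Outside the core, the integral of $m$ is at most $C\|q\|_2^2\,\omega^{\kappa\beta}=o(\mathcal J)$. Hence $\mu\le C\mathcal J$. On the core $q\to+\infty$, so Eqs.~\eqref{taylor} and \eqref{hdef} give $\mathbf g_0(t,\bm\xi(t+\chi))=e^{q/V}[\mathbf h(\chi)+o(1)]$. Also, $\|R\|_2=o(\mathcal J)$. As long as $\mathcal J$ is below a small constant, Lemma~\ref{lem_phase} yields
\[
\Delta\Omega=\frac\Omega T\,\mathcal J\,\big[\osc(\mathbf z\cdot\mathbf h)+O(\mathcal J)+o(1)\big].
\]
For $\gamma<1$ take $\beta=\gamma$. For $\gamma>1$ note that $\mathcal J$ is continuous in $\beta$, tends to zero at $\beta=1/2$, and tends to infinity at $\beta=\gamma$. An intermediate $\beta$ makes $\mathcal J$ equal to a small constant that depends only on the family.
\end{proof}

\section{\label{sec_models}Application to FitzHugh-Nagumo and Morris-Lecar neurons}

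For planar oscillators the nondegeneracy conditions can be checked without computing the PRC. Since $\mathbf z\cdot\dot{\bm\xi}=1$, the vector $\mathbf z$ has the same winding number as the tangent to the cycle, namely $\pm1$. It therefore points in every direction during a period, and both $z_1$ and $z_2$ change sign. In both neuron models below we take any exponentially stable cycle whose frequency has a nonzero derivative with respect to the direct current $I_{\mathrm{dc}}$. Then $\nu$ can replace $I_{\mathrm{dc}}$ as the parameter.

The FHN neuron~\cite{fitzhugh} used in Ref.~\cite{novicenko} is
\begin{equation}
\dot v=v-v^3/3-w+I_{\mathrm{dc}}+I(t),\qquad \dot w=\varepsilon(v+\beta_0-\gamma_0w).
\end{equation}
It satisfies Eq.~\eqref{cubic} with $c=1/3$. The effective PRC $\zeff=-2vz_1$ vanishes at the zeros of $z_1$. It does not vanish identically, since $v$ is analytic and nonconstant. Hence Theorem~\ref{th_cubic} applies. The minimal power is of order $\omega^{5/3}$ for $b>2$, of order $\omega^{9/5}$ for $3/2<b<2$, of order $\omega^{13/7}$ for $4/3<b<3/2$, and so on. For $b>2$, Eq.~\eqref{twosided} takes the form
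\begin{equation}
\frac W{W_0}\asymp1+\min\left(\frac{I_0}\omega,\sqrt{\frac P\omega}\right).
\end{equation}
At a fixed power, the optimum of the reduced theory saturates as $I_0$ grows. The true optimum begins to grow again at $I_0\asymp\omega$, and it grows linearly up to $I_0\asymp\sqrt{P\omega}$.

The same conclusions hold for the Stuart-Landau oscillator of Ref.~\cite{novicenko}, with its rotation frequency as the parameter. There $c=1$, $z_1=-\sin t$, and $\zeff=2\sin2t$.

The Morris-Lecar neuron~\cite{morris} with unit capacitance is
\begin{subequations}
\begin{align}
\dot v&=-g_L(v-v_L)-g_{\mathrm{Ca}}m_\infty(v)(v-v_{\mathrm{Ca}})-g_Kw(v-v_K)+I_{\mathrm{dc}}+I(t),\\
\dot w&=\phi\cosh\left(\frac{v-V_3}{2V_4}\right)[w_\infty(v)-w],
\end{align}
\end{subequations}
where $\phi,V_4>0$, and $m_\infty$ and $w_\infty$ are hyperbolic-tangent sigmoids that rise from $0$ to $1$. The growth condition of Sec.~\ref{sub_exp} holds with $V=2V_4$, and
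\[
\mathbf h=\Big(0,\ \tfrac12\phi\,e^{(v-V_3)/V}(1-w)\Big)^T .
\]
Since $\dot w<0$ for $w\ge1$, we have $w<1$ on any cycle. Thus $\mathbf z\cdot\mathbf h$ changes sign together with $z_2$. For $b=\infty$ and small $\delta$, Theorem~\ref{th_exp} gives
\begin{equation}
P_*(\delta)\sim2\,\Omega V_4^2\,\omega\ln^2\omega .
\end{equation}
To leading order, this power depends neither on $\delta$ nor on the shape of the PRC. It is smaller than the value required by Eq.~\eqref{W0} by a factor of order $\omega/\ln^2\omega$ or more.

\section{\label{sec_concl}Conclusions}

We have determined how far the power law $\omega^2$ of amplitude-modulated entrainment can be improved, for small intervals of 1:1 locking of uncoupled oscillators by forces of period $T$. While $I_0/\omega$ stays bounded, the exponent cannot be lowered for any oscillator. With unrestricted amplitude, cubic oscillators have the exponent $2-1/(2k+1)$, where $2k+1$ is the lowest odd number of frequencies in the band that can add up to zero. One burst per period is then asymptotically optimal. Exponential oscillators with an unlimited band have a sharp threshold of order $\omega\ln^2\omega$, which is within a logarithmic factor of the bound valid for all oscillators.

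We have not treated the band ratios $b=1+1/j$ at which the exponent jumps; monotonicity in $b$ only places the minimal power between the two adjacent laws. The constant $S(b)$ is given by a variational problem that we have not solved in closed form. Finally, the optimal bursts produce brief voltage excursions that grow without bound as $\omega\to\infty$. The results are therefore limits of the models, and their use for stimulation depends on the range of voltages over which a model remains valid.

\end{document}
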